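# Multiplicative algorithms with drifting stepsizes: a nearly 1/T rate for the last primal iterate in smooth convex programming

Claude

*Autonomous unpublished manuscript*

A multiplicative primal-dual algorithm that stores only its current point is studied for smooth convex programs whose Lagrange function has a saddle point. Given a bound on the multipliers and a horizon $T$, a predetermined sequence of stepsizes, some of them negative, makes the objective error and the infeasibility of the last primal iterate $O(\ln T/T)$. Strict convexity, linear independence of the constraint gradients and strict complementarity are not required. The proof uses a Lyapunov function that contains the distances from the current point to all earlier ones. The same function shows that, when the dual set is bounded, a choice of scalar parameters gives the last primal iterate of the Chambolle–Pock method the optimal order $1/T$. For matrix games, a second schedule gives the last pair of plain multiplicative weights a duality gap of order $T^{-1/2}$.

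## 1. Introduction

Popkov (1995) looks for the saddle point of the Lagrange function of a convex program by a scheme of the form

$$z^{s+1}=z^s\otimes p(z^s,\gamma),$$

where $\otimes$ is the coordinate-wise product. The scheme needs no projections and no memory. His convergence theorem assumes a strictly convex objective and a regular, strictly complementary solution. Thus it excludes linear programs, and it gives no global bound on the number of iterations. We ask whether such a scheme can solve general smooth convex programs as fast as the standard primal-dual methods.

Those methods have error $O(1/T)$ at the *average* of their iterates (Nemirovski, 2004; Chambolle, Pock, 2016; Hamedani, Aybat, 2021). The current point behaves worse. With constant steps, its worst-case error is of order $T^{-1/2}$ for the Douglas–Rachford and extragradient methods (Davis, Yin, 2016; Golowich et al., 2020). Plain multiplicative weights move away from an interior equilibrium (Bailey, Piliouras, 2018). Their optimistic version converges (Orabona, 2026), but its duality gap has no rate that is uniform even over $2\times2$ games (Cai et al., 2024).

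The order $1/T$ can be recovered, up to logarithms, by adding momentum, an anchor, a regularizing term or a running average (Tran-Dinh, Zhu, 2020; Yoon, Ryu, 2021; Cen, Wei, Chi, 2021; Cai et al., 2025). A more recent approach changes only the stepsizes. Shugart, Altschuler (2025) make unconstrained gradient descent-ascent converge by using negative steps, and Wu et al. (2026) accelerate the extragradient method by power-law steps. To our knowledge, this approach has not given the order $1/T$ for constrained nonlinear problems, nor any uniform rate for the last pair of plain multiplicative weights.

In this paper the primal step decreases while the dual step increases. The results are as follows.

- (i) For smooth convex programs with a known bound on a multiplier vector, the last primal iterate of a memoryless multiplicative algorithm has error $O(\ln T/T)$ (Theorem 3.1).
- (ii) For the Chambolle–Pock method with a bounded dual set, the logarithm can be removed. The last primal iterate then satisfies the classical bound for the average, up to a factor 9 (Theorem 3.2).
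- (iii) In matrix games, the last pair of plain multiplicative weights can be given a duality gap $O(T^{-1/2})$, with logarithmic dependence on the dimension. Nonnegative steps give no uniform rate (Theorems 4.2 and 4.3).

All schedules depend on $T$. The rates in (i) and (ii) concern the primal variables only.

Several ingredients are borrowed. Imitating extrapolation by a negative step is an idea of Shugart, Altschuler (2025). Steps drifting in opposite directions were used by Chambolle, Pock (2011) under strong convexity. Comparison with a weighted mixture of earlier iterates comes from the analysis of the subgradient method, where it gives the order $T^{-1/2}$ (Zamani, Glineur, 2023; Defazio et al., 2023; Liu, Zhou, 2024). The new point is that this comparison works with the multipliers of a primal-dual method in place of exact subgradients, and that the discretization errors then cancel.

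## 2. Problem statement

Consider the problem

$$\min f(x),\qquad g_i(x)\ge0,\ i\in\overline{1,r};\qquad x\in R^m_+, \tag{1}$$

where $f$ is convex, the $g_i$ are concave, and all are twice continuously differentiable on $R^m$. We assume that the Lagrange function

$$P(x,\lambda)=f(x)-\langle\lambda,g(x)\rangle$$

has a saddle point $(x^*,\lambda^*)$ on $R^m_+\times R^r_+$. It need not be unique.

Fix $R\ge\|\lambda^*\|_1+1$ and put

$$\Lambda=\{\lambda\in R^r_+:\|\lambda\|_1\le R\},\qquad \lambda_{r+1}=R-\|\lambda\|_1 .$$

Let $\nu(x)=\max\{0,-g_1(x),\dots,-g_r(x)\}$ be the infeasibility of $x$. Accuracy is measured by

$$F(x)=\max_{\lambda\in\Lambda}P(x,\lambda)=f(x)+R\,\nu(x).$$

The saddle-point inequality gives $f(x)+\|\lambda^*\|_1\nu(x)\ge f(x^*)$ on $R^m_+$. Hence $x^*$ minimizes $F$ there, and $F(x)-f(x^*)\le\epsilon$ implies

$$\nu(x)\le\epsilon,\qquad -\|\lambda^*\|_1\,\epsilon\le f(x)-f(x^*)\le\epsilon. \tag{2}$$

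The algorithm starts from $x^0>0$ and $\lambda^0\in\operatorname{int}\Lambda$:

$$\begin{aligned}
x_j^s&=x_j^{s-1}\exp\big(-a_sP_{x_j}(x^{s-1},\lambda^{s-1})\big),&&j\in\overline{1,m};\\
\lambda_i^s&=\lambda_i^{s-1}\exp\big(-b_s\,g_i(x^{s-1})\big)/Z_s,&&i\in\overline{1,r},
\end{aligned}\tag{3}$$

where

$$Z_s=1+\frac1R\sum_{i=1}^r\lambda_i^{s-1}\big(e^{-b_sg_i(x^{s-1})}-1\big).$$

It differs from Popkov's algorithm in the exponential factors, in the divisor $Z_s$ that keeps $\lambda^s$ inside $\Lambda$, and in the stepsizes. For $\gamma>0$, $\delta\in(0,1)$ and $k\ge1$, these are

$$\begin{gathered}
(a_{2k-1},b_{2k-1})=(0,\ \beta_{k-1}+\beta_k),\qquad (a_{2k},b_{2k})=(\alpha_k,\ -\beta_k),\\
\alpha_k=\gamma(1-\delta)^{k-1},\qquad \beta_k=\gamma(1-\delta)^{1-k},\qquad \beta_0=0.
\end{gathered}\tag{4}$$

## 3. Convergence of the algorithm

It is convenient to study a more general process. Let $X$ be closed and convex, and let $\Lambda$ be any compact convex set. Put

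$$\mathcal L(x,\lambda)=P(x,\lambda)+\psi(x)-\phi(\lambda),\qquad F(x)=\max_{\lambda\in\Lambda}\mathcal L(x,\lambda).$$

Here $\psi$ and $\phi$ are closed convex functions, finite on $X$ and $\Lambda$ respectively, and $P(\cdot,\lambda)=f-\langle\lambda,g\rangle$ is convex and differentiable for each $\lambda\in\Lambda$.

Let $\|\cdot\|$ and $|\cdot|$ be norms for $x$ and $\lambda$, and let $|\cdot|_*$ be the norm dual to $|\cdot|$. Let $D$ and $d$ be Bregman distances. We assume that, on $X$ and $\Lambda$,

$$\begin{gathered}
D(z,x)\ge\tfrac12\|z-x\|^2,\qquad d(\lambda,\mu)\ge\tfrac12|\lambda-\mu|^2,\qquad |g(z)-g(x)|_*\le G\|z-x\|,\\
P(z,\lambda)\le P(x,\lambda)+\langle P_x(x,\lambda),z-x\rangle+\tfrac L2\|z-x\|^2 .
\end{gathered}\tag{5}$$

With $\Delta_0=0$, $\Delta_k=g(y^{k-1})-g(y^k)$ and positive steps $\alpha_k,\beta_k$, the process is

$$\mu^k=\arg\min_{\lambda\in\Lambda}\Big\{\beta_k\big[\langle\lambda,\,g(y^{k-1})-\theta_k\Delta_{k-1}\rangle+\phi(\lambda)\big]+d(\lambda,\mu^{k-1})\Big\},\tag{6}$$

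$$y^k=\arg\min_{x\in X}\Big\{\alpha_k\big[\langle P_x(y^{k-1},\mu^k),x\rangle+\psi(x)\big]+D(x,y^{k-1})\Big\},\tag{7}$$

for $k\in\overline{1,T}$. As usual, the iterates are assumed to lie where the functions generating $D$ and $d$ are differentiable. This holds in all the Euclidean and entropic cases below.

For Euclidean distances, $f=0$ and linear $g$, process (6,7) is the method of Chambolle, Pock (2011). Its nonlinear form is that of Hamedani, Aybat (2021).

Choose $A_0\ge\alpha_1+\dots+\alpha_T$ and define

$$A_k=A_{k-1}-\alpha_k,\qquad t_k=\alpha_k/A_{k-1}\in(0,1].$$

In the two lemmas, $x^*$ is an arbitrary point of $X$.

**LEMMA 3.1** *Let $\mu^1,\dots,\mu^T\in\Lambda$ be arbitrary, and let $y^k$ be given by (7). Suppose there are numbers $\varepsilon_k$ and functions $e_k\ge0$, with $e_0=0$, such that for all $\lambda\in\Lambda$ and $k\in\overline{1,T}$*

$$t_k\big[\mathcal L(y^k,\lambda)-\mathcal L(y^k,\mu^k)\big]\le(1-t_k)e_{k-1}(\lambda)-e_k(\lambda)+\varepsilon_k. \tag{8}$$

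*Put*

$$E_k=\frac{D(x^*,y^0)}{A_0}+\sum_{j=1}^k\Big(\varepsilon_j-\frac{1-\alpha_jL}{2A_{j-1}}\|y^j-y^{j-1}\|^2\Big).$$

*Then:*

- *(a) if $A_T=0$, then $F(y^T)-F(x^*)\le E_T$;*
- *(b) if $F$ is $H$-Lipschitz on $X$, then $F(y^k)-F(x^*)\le E_k+H^2A_k/2$;*
- *(c) if $x^*$ minimizes $F$ on $X$, then $D(x^*,y^k)\le A_0E_k$.*

**LEMMA 3.2** *In process (6,7), let $\theta_1=0$ and*

$$\alpha_kL+\alpha_k\beta_kG^2\le1\quad(k\ge1),\qquad \theta_k=\frac{(1-t_k)t_{k-1}}{t_k}\le\frac{\beta_{k-1}}{\beta_k}\quad(k\ge2). \tag{9}$$

*Put $\eta_1=t_1/\beta_1$ and $\eta_k=t_k(1/\beta_k-\theta_k/\beta_{k-1})$ for $k\ge2$. Then the hypothesis of Lemma 3.1 holds with*

$$E_k\le\frac{D(x^*,y^0)}{A_0}+\sum_{j=1}^k\eta_j\max_{\lambda\in\Lambda}d(\lambda,\mu^{j-1}). \tag{10}$$

The proofs of both lemmas are given in the Appendix.

For the entropic distance, the maxima in (10) with $j\ge2$ can be very large, because a multiplier can become exponentially small. Schedule (4) is chosen so that their coefficients vanish.

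We return to problem (1) and take

$$D(z,x)=\sum_{j=1}^m\Big(z_j\ln\frac{z_j}{x_j}-z_j+x_j\Big),\qquad d(\lambda,\mu)=\sum_{i=1}^{r+1}\lambda_i\ln\frac{\lambda_i}{\mu_i}.$$

Put

$$Q=D(x^*,x^0)+R\max_{i\le r+1}\ln(R/\lambda^0_i).$$

Choose $S\ge4(Q+\|x^*\|_1)$ and let $X=\{x\in R^m_+:\|x\|_1\le S\}$. Let $H_0$, $L_0$ and $G_0$ bound on $X\times\Lambda$ the absolute values of all $P_{x_j}$, $P_{x_jx_l}$ and $\partial g_i/\partial x_j$, respectively.

**THEOREM 3.1** *Under the assumptions of Section 2, let*

$$\gamma H_0\le\ln2,\qquad \gamma SL_0+\gamma^2SRG_0^2\le1. \tag{11}$$

*Then algorithm (3,4) satisfies, for all $\delta\in(0,1)$ and $k\ge1$,*

$$F(x^{2k})-f(x^*)\le\frac S{4\gamma}\Big(\delta+\frac{(1-\delta)^k}{\delta}\Big). \tag{12}$$

*In particular, for $T\ge2$ and $\delta=2\ln T/T$, the point $x^{2T}$ satisfies (2) with*

$$\epsilon=\frac{S\ln T}{\gamma T}.$$

**Proof.** 1. Consider process (6,7) on $X\times\Lambda$ with $\psi=\phi=0$, $y^0=x^0$, $\mu^0=\lambda^0$ and the steps $\alpha_k,\beta_k$ of (4). The inequality $z\ln(z/x)-z+x\ge x/2-z\ln2$ gives

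$$\|x\|_1\le2\big(D(x^*,x)+\|x^*\|_1\big), \tag{13}$$

so $y^0\in X$.

By the Cauchy–Schwarz inequality, $\sum_jh_j^2/x_j\ge\|h\|_1^2/\|x\|_1$. This bounds the Hessians of both entropies from below. Hence (5) holds with

$$\|x\|=\|x\|_1/\sqrt S,\qquad |\lambda|=\|\lambda\|_1/\sqrt R,\qquad L=SL_0,\qquad G^2=SRG_0^2.$$

Also, $F$ is $H$-Lipschitz on $X$ with $H^2=SH_0^2$.

Take $A_0=\gamma/\delta$. Then $A_k=\gamma(1-\delta)^k/\delta$ and $t_k=\delta$. For $k\ge2$ take $\theta_k=1-\delta=\beta_{k-1}/\beta_k$. Conditions (9) follow from (11). Moreover, $\eta_1=\delta/\gamma$ and $\eta_k=0$ for $k\ge2$. Lemma 3.2 therefore gives $E_k\le\delta Q/\gamma$, and Lemma 3.1(b,c) gives

$$F(y^k)-f(x^*)\le\frac{\delta Q}\gamma+\frac{\gamma H^2}{2\delta}(1-\delta)^k,\qquad D(x^*,y^k)\le Q. \tag{14}$$

2. We show that $y^k=x^{2k}$ and $\mu^k=\lambda^{2k-1}$ for $k\ge1$. By (13) and (14), $\|y^{k-1}\|_1\le S/2$. Since $\alpha_kH_0\le\ln2$, the unconstrained minimizer in (7), namely

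$$y^{k-1}\otimes\exp\big(-\alpha_kP_x(y^{k-1},\mu^k)\big),$$

belongs to $X$. It therefore equals $y^k$.

Step (6) adds to $\ln(\lambda_i/\lambda_{r+1})$ the quantity

$$\beta_{k-1}g_i(y^{k-2})-(\beta_{k-1}+\beta_k)g_i(y^{k-1}),$$

where the first term is absent for $k=1$. Step $s$ of (3) adds $-b_sg_i(x^{s-1})$ to the same logarithm, and the odd steps leave $x$ unchanged. So the two terms are exactly the contributions of steps $2k-2$ and $2k-1$. The identities follow by induction.

3. Since $Q\le S/4$ and $\gamma^2H_0^2\le1/2$, inequality (14) implies (12). For $\delta=2\ln T/T$ we have $(1-\delta)^T\le T^{-2}$. The bracket in (12) with $k=T$ is then at most $4\ln T/T$. ■

The theorem is nonlocal. One value of $S$, and hence one range of $\gamma$, serves a whole compact set of interior initial points, and this range does not depend on $T$. The dual steps grow to order $T^2$, so in computations the multipliers should be stored through their logarithms.

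When the dual distance is bounded, the steps may drift faster near the end of the run.

**THEOREM 3.2** *In the general setting (5), let $d\le\Omega$ on $\Lambda\times\Lambda$, and let $\alpha,\beta>0$ satisfy $\alpha L+\alpha\beta G^2\le1$. Run (6,7) with*

$$\alpha_k=\alpha\,\frac{n(n+1)}{T(T+1)},\qquad \beta_k=\beta\,\frac{T(T+1)}{n(n+1)},\qquad \theta_k=\frac{n-1}{n+3},\qquad n=T-k+1.$$

*Then, for every $x^*\in X$,*

$$F(y^T)-F(x^*)\le\frac3{T+2}\Big(\frac{D(x^*,y^0)}\alpha+\frac{3\Omega}\beta\Big). \tag{15}$$

**Proof.** Since $\Delta_0=0$, we may replace $\theta_1$ by zero. Take $A_0=\alpha(T+2)/3$. Then

$$A_{k-1}=\alpha\,\frac{n(n+1)(n+2)}{3T(T+1)},\qquad t_k=\frac3{n+2},\qquad A_T=0.$$

For $k\ge2$ we have $(1-t_k)t_{k-1}/t_k=\theta_k$ and

$$\frac{\theta_k\beta_k}{\beta_{k-1}}=\frac{(n-1)(n+2)}{n(n+3)}\le1.$$

Thus (9) holds. Further, $\eta_1=3/(\beta(T+2))$, and for $k\ge2$

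$$\eta_k=\frac{6(n+1)^2}{(n+2)(n+3)\,\beta T(T+1)}\le\frac6{\beta T(T+1)}.$$

As $(T-1)(T+2)\le T(T+1)$, the sum of all $\eta_k$ is at most $9/(\beta(T+2))$. Lemmas 3.2 and 3.1(a) now give (15). ■

For the Chambolle–Pock method, with $g(x)=-Kx$ and $L=0$, the best choice of $\alpha$ and $\beta$ in (15) gives

$$F(y^T)-F(x^*)\le\frac{3\sqrt3\,\|K\|\,\|y^0-x^*\|_2\,\operatorname{diam}\Lambda}{T+2}.$$

In high dimension, no deterministic first-order method improves on the order $1/T$ for Euclidean problems with bilinear coupling (Ouyang, Xu, 2021).

## 4. Results for matrix games

As a test problem take $P(x,\lambda)=x^\top M\lambda$, where $|M_{ji}|\le1$ and both $x$ and $\lambda$ are probability vectors. Let $v$ be the value of the game. The analogue of (3) is the plain multiplicative weights method

$$x^s\propto x^{s-1}\otimes\exp(-a_sM\lambda^{s-1}),\qquad \lambda^s\propto\lambda^{s-1}\otimes\exp(b_sM^\top x^{s-1}). \tag{16}$$

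Let all coordinates of $x^0$ and $\lambda^0$ be at least $e^{-\omega}$, where $\omega\ge1$. For uniform initial points one can take $\omega=\ln\max\{m,r,3\}$. Here

$$F(x)=\max_i(M^\top x)_i,\qquad \operatorname{gap}(x,\lambda)=F(x)-\min_j(M\lambda)_j .$$

By Pinsker's inequality, (5) holds for the relative entropies and the $\ell_1$ norms, with $L=0$ and $G=1$. The function $F$ is 1-Lipschitz.

**THEOREM 4.1** *For $T\ge2$, method (16) with schedule (4), $\gamma=1$ and $\delta=2\ln T/T$ satisfies*

$$F(x^{2T})-v\le\frac{4\omega\ln T+1}{T}.$$

**Proof.** On the simplex, (7) is the normalized exponential step. As in Theorem 3.1, method (16) therefore coincides with (6,7). The first inequality in (14) holds with $f(x^*)$ replaced by $v$, $Q=2\omega$ and $H=1$. Substituting $\delta$ gives the claim. ■

A second run, with the players exchanged, gives an equally accurate $\lambda$. Both strategies can also be obtained as the last pair of a single run, at a slower rate.

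**THEOREM 4.2** *For every $T\ge1$ there are stepsizes $(a_s,b_s)$, $s\in\overline{1,4T}$, depending only on $T$ and $\omega$, for which (16) satisfies*

$$\operatorname{gap}(x^{4T},\lambda^{4T})\le12\sqrt{\omega/T}.$$

**Proof.** Put

$$c=\sqrt{\omega/(2T^3)},\qquad \alpha_k=c(T-k+1),\qquad A_0=\sum_{k=1}^T\alpha_k,\qquad B=3T^2(\omega+2A_0).$$

1. For $k\in\overline{1,T}$, use the steps $(0,B)$ and $(\alpha_k,-B)$. Each such pair returns $\lambda$ exactly to $\lambda^0$. It also performs (7), with $\mu^k$ equal to the maximizer of $BP(y^{k-1},\lambda)-d(\lambda,\lambda^0)$. Hence

$$P(y^{k-1},\mu^k)\ge F(y^{k-1})-\frac1{3T^2}. \tag{17}$$

So (8) holds with $e_k=0$ and $\varepsilon_k=1/(3T^2)+2t_k\|y^k-y^{k-1}\|_1$. For every real $h$,

$$2t_kh-\frac{h^2}{2A_{k-1}}\le\frac{2\alpha_k^2}{A_{k-1}}\le4c .$$

Lemma 3.1(a) gives

$$F(x^{2T})-v\le\frac{2\omega}{cT^2}+4cT+\frac1{3T}\le6\sqrt{\omega/T}.$$

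2. Next, for $k\in\overline{1,T}$, use the steps $(B,0)$ and $(-B,\alpha_k)$. Each pair now returns $x$ exactly to $x^{2T}$. The coordinates of this point are at least $e^{-\omega-2A_0}$, so the choice of $B$ gives (17) with the players exchanged. Thus

$$v-\min_j(M\lambda^{4T})_j\le6\sqrt{\omega/T},\qquad x^{4T}=x^{2T}.$$

Adding the two estimates completes the proof. ■

The last result adapts the volume argument of Cheung, Piliouras (2019) to steps of either sign.

**THEOREM 4.3** *Let $(a_s,b_s)$, $s\in\overline{1,N}$, be any predetermined real stepsizes, and put $\Gamma=\sum_s\max\{0,-a_sb_s\}$. There are a $2\times2$ game and an initial point with $\omega=2$ for which (16) gives*

$$\operatorname{gap}(x^N,\lambda^N)\ge\frac{0.4}{\sqrt{1+2\Gamma}}.$$

**Proof.** Take

$$M=\sigma\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad \sigma=(1+2\Gamma)^{-1/2}.$$

In the coordinates $p=\frac12\ln(x_1/x_2)$ and $q=\frac12\ln(\lambda_1/\lambda_2)$, the gap equals $\sigma(|\tanh p|+|\tanh q|)$. Step $s$ is the map

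$$(p,q)\mapsto(p-a_s\sigma\tanh q,\ \ q+b_s\sigma\tanh p).$$

If two distinct points had the same image, the mean value theorem would give $1+a_sb_s\sigma^2c_1c_2=0$ for some $c_1,c_2\in(0,1]$. This is impossible because $\sigma^2\Gamma<1/2$. So the map is injective.

Its Jacobian determinant is at least $1-\sigma^2\max\{0,-a_sb_s\}$. The $N$ steps therefore multiply areas by at least $1-\sigma^2\Gamma>1/2$.

All points of the square $[-3/4,3/4]^2$ are admissible initial points for $\omega=2$. The image of this square has area greater than 1, so it is not contained in $[-1/2,1/2]^2$. At an image point outside the latter square, the gap is at least $\sigma\tanh(1/2)>0.4\sigma$. ■

For the plain method (16), these theorems show that:

- (a) the last strategy of either chosen player can be made as accurate as the averaged output of the mirror-prox method, up to a factor of order $\ln T$;
- (b) the last pair has a uniform rate with signed steps, but has none with nonnegative predetermined steps, for which $\Gamma=0$;
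- (c) the rate of Theorem 4.1 cannot hold for the pair if the products $a_sb_s$ are bounded below, as they are in (4).

We do not know whether unbounded products allow the pair to reach the order $1/T$, or whether the logarithm in Theorem 3.1 is necessary.

## References

- BAILEY J.P., PILIOURAS G. (2018) Multiplicative weights update in zero-sum games. *Proc. ACM Conference on Economics and Computation*.
- CAI Y., FARINA G., GRAND-CLÉMENT J., KROER C., LEE C.-W., LUO H., ZHENG W. (2024) Fast last-iterate convergence of learning in games requires forgetful algorithms. *Proc. NeurIPS*.
- CAI Y., LUO H., WEI C.-Y., ZHENG W. (2025) From average-iterate to last-iterate convergence in games: a reduction and its applications. *Proc. NeurIPS*.
- CEN S., WEI Y., CHI Y. (2021) Fast policy extragradient methods for competitive games with entropy regularization. *Proc. NeurIPS*.
- CHAMBOLLE A., POCK T. (2011) A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, **40**.
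- CHAMBOLLE A., POCK T. (2016) On the ergodic convergence rates of a first-order primal-dual algorithm. *Math. Programming*, **159**.
- CHEN G., TEBOULLE M. (1993) Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, **3**.
- CHEUNG Y.K., PILIOURAS G. (2019) Vortices instead of equilibria in minmax optimization. *Proc. COLT*.
- DAVIS D., YIN W. (2016) Convergence rate analysis of several splitting schemes. In: *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer.
- DEFAZIO A., CUTKOSKY A., MEHTA H., MISHCHENKO K. (2023) Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831.
- GOLOWICH N., PATTATHIL S., DASKALAKIS C., OZDAGLAR A. (2020) Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *Proc. COLT*.
- HAMEDANI E.Y., AYBAT N.S. (2021) A primal-dual algorithm with line search for general convex-concave saddle point problems. *SIAM J. Optim.*, **31**.
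- LIU Z., ZHOU Z. (2024) Revisiting the last-iterate convergence of stochastic gradient methods. *Proc. ICLR*.
- NEMIROVSKI A. (2004) Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, **15**.
- ORABONA F. (2026) Last-iterate convergence of optimistic multiplicative weight update. arXiv:2606.11773.
- OUYANG Y., XU Y. (2021) Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Programming*, **185**.
- POPKOV YU.S. (1995) Multiplicative algorithms for finding nonnegative solution of convex programming problems. *Control and Cybernetics*.
- SHUGART H., ALTSCHULER J.M. (2025) Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423.
- TRAN-DINH Q., ZHU Y. (2020) Non-stationary first-order primal-dual algorithms with faster convergence rates. *SIAM J. Optim.*, **30**.
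- WU Y., ZHENG W., CAI Y., LUO H. (2026) Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764.
- YOON T., RYU E.K. (2021) Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *Proc. ICML*.
- ZAMANI M., GLINEUR F. (2023) Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.

## Appendix

Both proofs use the three-point inequality (Chen, Teboulle, 1993). If $h$ is convex and $y^+$ minimizes $h+D(\cdot,y)$ on a convex set, then every $z$ in that set satisfies

$$h(y^+)-h(z)\le D(z,y)-D(z,y^+)-D(y^+,y). \tag{18}$$

**1. Proof of Lemma 3.1.** Write $\mathcal L_k=\mathcal L(y^k,\mu^k)$. Define functions $\ell_k$ on $\Lambda$, numbers $u_k$ and points $\bar y^k$ by

$$\begin{aligned}
\ell_0&=\mathcal L(x^*,\cdot),&\ell_k&=(1-t_k)\ell_{k-1}+t_k\mathcal L(y^k,\cdot),\\
u_0&=F(x^*),&u_k&=(1-t_k)u_{k-1}+t_k\mathcal L_k+\varepsilon_k,\\
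\bar y^0&=x^*,&\bar y^k&=(1-t_k)\bar y^{k-1}+t_ky^k .
\end{aligned}$$

Induction using (8) gives $\ell_k+e_k\le u_k$ on $\Lambda$. Convexity gives $\mathcal L(\bar y^k,\cdot)\le\ell_k$. Since $e_k\ge0$,

$$F(\bar y^k)\le\sup_\Lambda\ell_k\le u_k. \tag{19}$$

Put $z^0=x^*$ and $w_0=1/A_0$. For $j\ge1$ with $A_j>0$, put $z^j=y^j$ and

$$w_j=\frac1{A_j}-\frac1{A_{j-1}}=\frac{t_j}{A_j}.$$

Since $1-t_k=A_k/A_{k-1}$, whenever $A_k>0$ we have

$$A_k\sum_{j=0}^kw_j=1,\qquad \ell_k=A_k\sum_{j=0}^kw_j\mathcal L(z^j,\cdot),\qquad \bar y^k=A_k\sum_{j=0}^kw_jz^j. \tag{20}$$

The Lyapunov function is

$$V_k=u_k+W_k,\qquad W_k=w_0D(x^*,y^k)+\sum_{j=1}^{k-1}w_jD(y^j,y^k).$$

By convexity and (5), for every $z\in X$,

$$P(y^k,\mu^k)-P(z,\mu^k)\le\langle P_x(y^{k-1},\mu^k),y^k-z\rangle+\tfrac L2\|y^k-y^{k-1}\|^2.$$

Together with (18) for step (7), this gives

$$D(z,y^k)-D(z,y^{k-1})\le\alpha_k\big[\mathcal L(z,\mu^k)-\mathcal L_k\big]-\frac{1-\alpha_kL}2\|y^k-y^{k-1}\|^2.$$

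Take $z=z^j$, multiply by $w_j$ and sum over $j\in\overline{0,k-1}$. The left side becomes $W_k-W_{k-1}$, because $D(y^{k-1},y^{k-1})=0$. By (20),

$$W_k-W_{k-1}\le t_k\big[\ell_{k-1}(\mu^k)-\mathcal L_k\big]-\frac{1-\alpha_kL}{2A_{k-1}}\|y^k-y^{k-1}\|^2.$$

On the other hand,

$$u_k-u_{k-1}=t_k(\mathcal L_k-u_{k-1})+\varepsilon_k.$$

When these two relations are added, $\mathcal L_k$ cancels, and $\ell_{k-1}(\mu^k)\le u_{k-1}$ by (19). Summing over the iterations and using $V_0=F(x^*)+D(x^*,y^0)/A_0$, we obtain

$$u_k+W_k\le F(x^*)+E_k. \tag{21}$$

If $A_T=0$, then $t_T=1$ and $\bar y^T=y^T$. So (a) follows from (19) and (21), and so does (b) in the case $A_k=0$.

If $A_k>0$, then (20), (5) and convexity of the squared norm give $\frac12\|\bar y^k-y^k\|^2\le A_kW_k$. Hence

$$F(y^k)\le u_k+H\sqrt{2A_kW_k}\le u_k+W_k+H^2A_k/2,$$

which proves (b).

If $x^*$ minimizes $F$, then $u_k\ge F(x^*)$ by (19). Therefore $D(x^*,y^k)/A_0\le W_k\le E_k$, which is (c). ■

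**2. Proof of Lemma 3.2.** We follow the usual estimate for an extrapolated step (Chambolle, Pock, 2016; Hamedani, Aybat, 2021), with the weights $t_k$. Put $e_0=0$ and

$$e_k(\lambda)=t_k\Big[\frac{d(\lambda,\mu^k)}{\beta_k}-\langle\lambda-\mu^k,\Delta_k\rangle+\frac{\beta_k}2|\Delta_k|_*^2\Big].$$

These functions are nonnegative by (5) and Young's inequality.

Applying (18) to step (6), we get

$$\begin{aligned}
\mathcal L(y^k,\lambda)-\mathcal L(y^k,\mu^k)\le{}&\langle\lambda-\mu^k,\Delta_k-\theta_k\Delta_{k-1}\rangle\\
&+\frac{d(\lambda,\mu^{k-1})-d(\lambda,\mu^k)-d(\mu^k,\mu^{k-1})}{\beta_k}.
\end{aligned}\tag{22}$$

For $k\ge2$, Young's inequality and $\theta_k\beta_k\le\beta_{k-1}$ give

$$-\theta_k\langle\lambda-\mu^k,\Delta_{k-1}\rangle-\frac{d(\mu^k,\mu^{k-1})}{\beta_k}\le\theta_k\Big[-\langle\lambda-\mu^{k-1},\Delta_{k-1}\rangle+\frac{\beta_{k-1}}2|\Delta_{k-1}|_*^2\Big].$$

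Substitute this in (22), multiply by $t_k$ and use $t_k\theta_k=(1-t_k)t_{k-1}$. The result is

$$t_k\big[\mathcal L(y^k,\lambda)-\mathcal L(y^k,\mu^k)\big]\le(1-t_k)e_{k-1}(\lambda)-e_k(\lambda)+\eta_kd(\lambda,\mu^{k-1})+\frac{t_k\beta_k}2|\Delta_k|_*^2 .$$

For $k=1$ the same inequality follows directly from (22).

By (9), $\eta_k\ge0$. Hence (8) holds with

$$\varepsilon_k=\eta_k\max_{\lambda\in\Lambda}d(\lambda,\mu^{k-1})+\frac{\alpha_k\beta_kG^2}{2A_{k-1}}\|y^k-y^{k-1}\|^2 .$$

Since $\alpha_k\beta_kG^2\le1-\alpha_kL$, the last term is absorbed by the negative term in the definition of $E_k$. This proves (10). ■
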